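\documentclass[11pt,a4paper]{article}
\usepackage[margin=2.2cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amsmath,amssymb,amsthm,enumitem,array}
\usepackage[most]{tcolorbox}
\usepackage[hidelinks]{hyperref}
\newtcolorbox{glance}{breakable,colback=blue!3!white,colframe=blue!45!black,
 boxrule=0.5pt,fonttitle=\bfseries\small,fontupper=\small,title={At a glance}}
\newcolumntype{L}[1]{>{\raggedright\arraybackslash}p{#1}}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\bg}{\mathbf g}
\newcommand{\bu}{\mathbf u}
\newcommand{\bw}{\mathbf w}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\newcommand{\bz}{\mathbf z}
\newcommand{\one}{\mathbf 1}

\title{The Euler Mirror Geometry from One Geometric Mean:\\
A Short Proof of the Modulus and Radius Theorem}
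\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Two numbers determine the standard guarantee for mirror descent on the probability simplex: the strong-convexity modulus of the potential and its radius. Cichocki obtained both for the potential generated by the scaled Euler logarithm. His modulus is the larger of two constants, and its proof uses different arguments for the negative exponent, the positive exponent and the comparison with entropy. We replace these arguments by two applications of the weighted arithmetic--geometric mean inequality. They show that the Hessian, in any tangent direction of unit $\ell_1$ norm, is at least the Euler gradient weight at a single point of $[1/N,1/2]$. The whole theorem follows, with no appeal to Pinsker's inequality, no splitting of coordinates by sign and no multivariable minimization. The resulting modulus is never smaller than the original one and is within a factor $9/8$ of the best possible. We also recover the fixed-step convergence and regret bounds, the optimal scale, and the two-percent comparison with entropy.
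\end{abstract}

\section{Introduction}

Mirror descent (MD) and follow-the-regularized-leader (FTRL) measure the size of an update by the Bregman divergence of a convex potential \cite{NY,BT,McMahan}. Suppose that the potential is $\mu$-strongly convex in $\ell_1$ and varies by $R$ over the simplex. Against $T$ gradients bounded by $G$ in $\ell_\infty$, a tuned step then gives regret at most $G\sqrt{2RT/\mu}$. For negative entropy on $N$ coordinates, $R=\ln N$, and $\mu=1$ is Pinsker's inequality.

Cichocki \cite{Cichocki} builds a family of potentials on the scaled Euler logarithm, a mixture of one negative and one positive power. We take the main theorem of that paper to be its Theorem~4, \emph{Scaled modulus and exact uniform-center radius}. The paper does not single out one theorem by name, but this one provides the strong-convexity and radius constants announced in its abstract. Its fixed-step, adaptive, optimistic and bandit regret bounds on the simplex all use them.

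The closest other work is by Beretta, Cesari and Colomboni \cite{BCC}, who found the optimal $\ell_1$ modulus for every single power potential. Cichocki's modulus can be assembled from three cases of their theorem. Both papers reduce strong convexity to a bound on the Hessian, as Beck and Teboulle did for entropy \cite{BT}, and we keep that reduction. Both then treat negative and positive exponents by separate arguments. That is the step we simplify.

\paragraph{Purpose of the paper.}
The aim is a proof in which the sign of the exponent plays no part. To a tangent direction we attach one number $\theta$, a weighted geometric mean of its absolute coordinates. For every exponent $s\le1$, the corresponding power Hessian is at least $\theta^s$. Since $\theta$ does not depend on $s$, a mixture of powers requires no further work.

\paragraph{Contributions.}
\begin{enumerate}
\item \textbf{One estimate for the whole modulus.} Lemma~\ref{lem:key} is proved in two displayed lines. It gives Theorem~\ref{thm:main}, which contains every assertion of \cite[Theorem~4]{Cichocki} under the same hypotheses.
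\item \textbf{A nearly optimal constant.} The modulus produced by this proof is optimal on explicit parameter ranges, and within a factor $9/8$ of optimal everywhere (Proposition~\ref{prop:sharp}).
\item \textbf{The optimal scale from an identity.} The radius is a fixed multiple of one value of the gradient weight. This locates the best scale without differentiating in it (Corollary~\ref{cor:scale}).
\end{enumerate}

\paragraph{How the paper is organized.}
Section~\ref{sec:link} gives the definitions. Section~\ref{sec:main} contains the complete proof and compares it with the earlier ones. Section~\ref{sec:md} derives the consequences for MD and FTRL. Appendix~\ref{app:proofs} proves two supplementary sharpness statements, on which nothing else depends.

\paragraph{Notation and scope.}
We assume throughout that $-1<a<0<b\le1$, $\lambda>0$ and $N\ge2$, and we put $p=|a|$. The subscripts $a,b,\lambda$ of \cite{Cichocki} are dropped from all derived quantities. The simplex is $\Delta_N$, its strictly positive part is $\Delta_N^\circ$, and $\one/N$ is its center. Besides calculus and the basic properties of convex functions, we use only the weighted arithmetic--geometric mean (AM--GM) inequality \cite{HLP}:
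\[
 \prod_i\xi_i^{u_i}\le\sum_iu_i\xi_i
 \qquad\text{whenever }\xi_i>0,\ u_i>0,\ \sum_iu_i=1.
\]

\section{The scaled Euler logarithm and its potential}
\label{sec:link}
\begin{glance}
\textbf{Question.} Which properties of the Euler logarithm does the proof need?\\
\textbf{Key idea.} Its derivative is a positive combination of two nonincreasing powers.\\
\textbf{Remember.} The modulus will be a value of the gradient weight $\omega(x)=\alpha x^a+\beta x^b$.
\end{glance}

The objects in this section are those of \cite{Cichocki}, where their history is also described. Put
\[
 D_\lambda=p\lambda^{-p}+b\lambda^b,\qquad
 \alpha=\frac{p\lambda^{-p}}{D_\lambda},\qquad
 \beta=\frac{b\lambda^b}{D_\lambda},\qquad
 r=\Bigl(\frac pb\Bigr)^{2/(p+b)},\qquad K=pr^{-p}+br^b,
\]
so that $\alpha,\beta>0$ and $\alpha+\beta=1$. The link, its curvature and its gradient weight are
\[
 \log_{a,b,\lambda}(x)=\alpha\frac{x^a-1}{a}+\beta\frac{x^b-1}{b},\qquad
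 h(x)=\alpha x^{a-1}+\beta x^{b-1},\qquad
 \omega(x)=xh(x).
\]
Let $\phi(x)=\int_1^x\log_{a,b,\lambda}(v)\,\mathrm dv$. Then $\phi''=h$, and $\phi$ is continuous at zero because $a>-1$. The potential and its divergence are
\[
 F(\bx)=\sum_{i=1}^N\phi(x_i),\qquad
 D_F(\bx\Vert\by)=F(\bx)-F(\by)-\langle\nabla F(\by),\bx-\by\rangle .
\]
The same construction applied to $\sum_ix_i\ln x_i$ gives the Kullback--Leibler divergence $D_{\rm KL}$. We call $F$ \emph{$m$-strongly convex in $\ell_1$} if
\begin{equation}
 F\bigl(\tau\bx+(1-\tau)\by\bigr)\le\tau F(\bx)+(1-\tau)F(\by)
 -\frac m2\tau(1-\tau)\|\bx-\by\|_1^2
 \label{eq:sc}
\end{equation}
for all $\bx,\by\in\Delta_N$ and $\tau\in[0,1]$.

\section{Simplex curvature and the exact radius}
\label{sec:main}
\begin{glance}
\textbf{Question.} Can the two powers in the Hessian be estimated together?\\
\textbf{Key idea.} Take the absolute coordinates of the direction as the AM--GM weights.\\
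\textbf{Remember.} The minimum of $\omega$ over $[1/N,1/2]$ is a valid modulus.
\end{glance}

\subsection{One estimate for both exponents}

\begin{lemma}[The Hessian dominates a gradient weight]
\label{lem:key}
Let $\bz\in\mathbb R^N$ satisfy $\sum_iz_i=0$ and $\|\bz\|_1=1$. There is a $\theta\in[1/N,1/2]$ such that
\[
 \sum_iz_i^2h(w_i)\ge\omega(\theta)\qquad\text{for all }\bw\in\Delta_N^\circ.
\]
\end{lemma}
\begin{proof}
Put $u_i=|z_i|$ and $\theta=\prod_iu_i^{u_i}$, with sums and products taken over the indices where $u_i>0$. By AM--GM,
\begin{equation}
 \prod_iw_i^{u_i}=\theta\prod_i\Bigl(\frac{w_i}{u_i}\Bigr)^{u_i}
 \le\theta\sum_iw_i\le\theta .
 \label{eq:first}
\end{equation}
The choice $\bw=\one/N$ shows that $\theta\ge1/N$. Also $u_i=|\sum_{j\ne i}z_j|\le1-u_i$, so $\theta\le\max_iu_i\le1/2$. For any $s\le1$, AM--GM and Eq.~\eqref{eq:first} give
\begin{equation}
 \sum_iu_i\cdot u_iw_i^{s-1}\ge\theta\Bigl(\prod_iw_i^{u_i}\Bigr)^{s-1}\ge\theta^s .
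 \label{eq:second}
\end{equation}
Add $\alpha$ times the case $s=a$ to $\beta$ times the case $s=b$.
\end{proof}

\subsection{The modulus and radius theorem}

\begin{theorem}[Cichocki's theorem, with an improved modulus]
\label{thm:main}
Define
\[
 c=\min_{0<x\le1}\omega(x),\qquad
 \mu=\max\{c,\ \alpha2^p+\beta N^{-b}\},\qquad
 \bar\mu=\min_{1/N\le x\le1/2}\omega(x).
\]
\begin{enumerate}[label=(\roman*),leftmargin=2.4em]
\item We have $c=1$ if $\lambda\le r$, and $c=K/D_\lambda$ if $\lambda>r$. Moreover, $N^{-b}<\mu\le\bar\mu\le2^p$.
\item $F$ is $\bar\mu$-strongly convex, and hence $\mu$-strongly convex, in $\ell_1$ on $\Delta_N$. For $\bx\in\Delta_N$ and $\by\in\Delta_N^\circ$,
\[
 D_F(\bx\Vert\by)\ge\frac{\bar\mu}2\|\bx-\by\|_1^2,\qquad
 D_F(\bx\Vert\by)\ge c\,D_{\rm KL}(\bx\Vert\by).
\]
\item The radius $R=\max_{\bx\in\Delta_N}D_F(\bx\Vert\one/N)$ is attained at each vertex, and
\[
 R=\max_{\Delta_N}F-\min_{\Delta_N}F=\alpha A+\beta B,\qquad
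 A=\frac{N^p-1}{p(1-p)},\qquad B=\frac{1-N^{-b}}{b(1+b)}.
\]
\item Fix $\lambda$ and $N$. If $(a,b)\to(0,0)$, then $R\to\ln N$ and $\mu\to1$. If $b$ is fixed and $a\downarrow-1$, then $R\sim(N-1)/[(1+a)(1+b\lambda^{b+1})]$.
\end{enumerate}
\end{theorem}

The original statement has $\mu$ in place of $\bar\mu$ in part (ii).

\begin{proof}
(i) We have $D_\lambda\,\omega(x)=p(\lambda x)^{-p}+b(\lambda x)^b$, whose derivative has the sign of $b^2(\lambda x)^{p+b}-p^2$. So $\omega$ decreases strictly up to $r/\lambda$ and increases strictly afterwards. The formula for $c$ follows from $\omega(1)=1$ and $\omega(r/\lambda)=K/D_\lambda$. On $[1/N,1/2]$ we have $\omega\ge c$ by definition, and $\omega\ge\alpha2^p+\beta N^{-b}>N^{-b}$ term by term. Finally, $\bar\mu\le\omega(1/2)\le2^p$.

(ii) By continuity we may assume $\bx,\by\in\Delta_N^\circ$. Put $\bz=\bx-\by$ and
\[
 f(\tau)=F(\by+\tau\bz)-\tfrac12\bar\mu\tau^2\|\bz\|_1^2,\qquad0\le\tau\le1 .
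\]
Lemma~\ref{lem:key} and homogeneity give $f''(\tau)=\sum_iz_i^2h(y_i+\tau z_i)-\bar\mu\|\bz\|_1^2\ge0$. The chord inequality $f(\tau)\le\tau f(1)+(1-\tau)f(0)$ is Eq.~\eqref{eq:sc} with $m=\bar\mu$. The tangent inequality $f(1)\ge f(0)+f'(0)$ is the first divergence bound. Since $h(x)\ge c/x$ on $(0,1]$, the function $F-c\sum_ix_i\ln x_i$ is convex on $\Delta_N^\circ$, so its Bregman divergence $D_F-cD_{\rm KL}$ is nonnegative.

(iii) The function
\[
 \psi(x)=\frac{\alpha x^a}{a(1+a)}+\frac{\beta x^b}{b(1+b)}
\]
is increasing, and $(x\psi(x))''=h(x)$. Hence $F(\bx)=\sum_{x_i>0}x_i\psi(x_i)+\text{const}$ on $\Delta_N$. As $\nabla F(\one/N)$ is a multiple of $\one$,
\[
 0\le D_F(\bx\Vert\one/N)=F(\bx)-F(\one/N)
 =\sum_{x_i>0}x_i\psi(x_i)-\psi(1/N)\le\psi(1)-\psi(1/N).
\]
The lower bound is attained at the center. The upper bound equals $\alpha A+\beta B$ and is attained at each vertex.

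(iv) As $(a,b)\to(0,0)$, both $A$ and $B$ tend to $\ln N$, and so does their convex combination $R$. The bounds in (i) force $\mu\to1$. As $a\downarrow-1$, we have $(1+a)A\to N-1$ and $\alpha\to1/(1+b\lambda^{b+1})$, while $\beta B$ stays bounded.
\end{proof}

\subsection{Comparison with the earlier proofs}

The scalar minimum, the passage from the Hessian to the divergence, the KL comparison and the radius are routine, and our treatment of them is close to that of \cite{Cichocki}. The substance of the theorem is the lower bound on the Hessian. Table~\ref{tab:compare} lists what each proof needs for it.

\begin{table}[ht]
\centering\small\renewcommand{\arraystretch}{1.25}
\caption{How the three ingredients of $\mu$ are obtained.}
\label{tab:compare}
\begin{tabular}{@{}L{.09\textwidth}L{.34\textwidth}L{.34\textwidth}L{.13\textwidth}@{}}
\hline
 & Cichocki \cite{Cichocki} & Through Beretta et al.\ \cite{BCC} & This paper\\\hline
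Shared step & --- & Minimize over $\bw$ with a multiplier, treating zero coordinates of $\bz$ separately & Eqs.~\eqref{eq:first}, \eqref{eq:second}\\
$2^p$ & Split $\bz$ by sign; Cauchy--Schwarz and superadditivity on each part; minimize over the two masses & Split $\bz$ by sign; subadditivity on each part & $\theta\le1/2$\\
$N^{-b}$ & Cauchy--Schwarz; concavity bound on $\sum_iw_i^{1-b}$ & Split $\bz$ by sign; Jensen on each part; minimize over the two sizes & $\theta\ge1/N$\\
$c$ & KL comparison and Pinsker's inequality & KL comparison and the entropic case of their theorem & $\theta\le1$\\\hline
\end{tabular}
\end{table}

\begin{remark}[Where the ingredients come from]
The number $-\ln\theta$ is the Shannon entropy of $\bu$, and Eq.~\eqref{eq:first} is Gibbs' inequality with its classical proof \cite{CT}. For one exponent, \cite[Lemma~22]{BCC} gives the exact infimum over $\bw$ of the left side of Eq.~\eqref{eq:second}, namely $\|\bu\|_{2/(2-s)}^2$. Our bound $\theta^s$ is weaker than this, and it misses their correction for odd $N$. The point of the present proof is that the weaker bound suffices, can be proved directly, and uses the same $\theta$ for both exponents.
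\end{remark}

\subsection{How sharp is the modulus?}

Let $\mu^*$ be the largest $m$ for which Eq.~\eqref{eq:sc} holds. By the monotonicity of $\omega$ on either side of $r/\lambda$,
\[
 \bar\mu=\omega(1/n),\qquad n=\min\bigl\{N,\max\{2,\lambda/r\}\bigr\}.
\]

\begin{proposition}[Near-optimality]
\label{prop:sharp}
For all admissible parameters, $\bar\mu\le\mu^*\le\frac98\bar\mu$. If $n$ is an even integer, then $\mu^*=\bar\mu$. In particular this holds when $\lambda\le2r$, and when $N$ is even and $\lambda\ge Nr$.
\end{proposition}
\noindent\textit{See Appendix~\ref{app:proofs} for the proof.}

For example, let $(a,b,\lambda)=(-\frac12,\frac12,1)$ and $N=100$. Then $r=1$ and $\mu=1$, whereas $\bar\mu=\mu^*=3/(2\sqrt2)\approx1.06$.

\section{Euler mirror descent, FTRL and the optimal scale}
\label{sec:md}
\begin{glance}
\textbf{Question.} How do the fixed-step guarantees of \cite{Cichocki} follow from Theorem~\ref{thm:main}?\\
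\textbf{Key idea.} Regret depends on the radius divided by the modulus, and both are expressed by values of $\omega$.\\
\textbf{Remember.} The best scale moves the minimizer of $\omega$ to the point that represents the radius.
\end{glance}

The first corollary contains the convergence and fixed-step regret theorems of \cite[Theorems~3 and~6]{Cichocki}. Its proof is the standard telescoping argument \cite{BT}, included for completeness. Write $\sigma_t=\frac12(\max_ig_{t,i}-\min_ig_{t,i})$ for the half-range of $\bg_t\in\mathbb R^N$.

\begin{corollary}[Regret and convergence]
\label{cor:regret}
Let $\eta>0$ and $\bw_1\in\Delta_N^\circ$. The function $\eta\langle\bg_t,\cdot\rangle+D_F(\cdot\Vert\bw_t)$ has a unique minimizer $\bw_{t+1}$ on $\Delta_N$, and it is positive. For all $\bx\in\Delta_N$,
\begin{equation}
 \sum_{t=1}^T\langle\bg_t,\bw_t-\bx\rangle\le\frac{D_F(\bx\Vert\bw_1)}\eta
 +\frac\eta2\sum_{t=1}^T\min\Bigl\{\frac{\sigma_t^2}{\bar\mu},\ \|\bg_t\|_2^2\Bigr\}.
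 \label{eq:regret}
\end{equation}
If $\bg_t=\nabla L(\bw_t)$ for a convex $L$, the right side divided by $T$ bounds $L(\frac1T\sum_t\bw_t)-L(\bx)$. If $\bw_1=\one/N$, the iterates are those of FTRL with regularizer $F/\eta$. If in addition $\sigma_t\le G$ with $G>0$, the step $\eta=\sqrt{2\bar\mu R/(G^2T)}$ gives regret at most $G\sqrt{2RT/\bar\mu}$.
\end{corollary}
\begin{proof}
The link is a continuous increasing bijection from $(0,\infty)$ onto $\mathbb R$. So there is exactly one $\nu_t$ for which the positive solution of
\begin{equation}
 \nabla F(\bw_{t+1})=\nabla F(\bw_t)-\eta\bg_t-\nu_t\one
 \label{eq:step}
\end{equation}
has unit mass. Expanding the divergences gives, for $\bx\in\Delta_N$,
\[
 \eta\langle\bg_t,\bw_{t+1}-\bx\rangle
 =D_F(\bx\Vert\bw_t)-D_F(\bx\Vert\bw_{t+1})-D_F(\bw_{t+1}\Vert\bw_t).
\]
As $D_F(\bx\Vert\bw_{t+1})>0$ for $\bx\ne\bw_{t+1}$, this point is the unique minimizer. With $d=\|\bw_t-\bw_{t+1}\|_1$, Theorem~\ref{thm:main}(ii) gives
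\[
 \eta\langle\bg_t,\bw_t-\bw_{t+1}\rangle-D_F(\bw_{t+1}\Vert\bw_t)
 \le\eta\sigma_td-\frac{\bar\mu d^2}2\le\frac{\eta^2\sigma_t^2}{2\bar\mu}.
\]
Since $h\ge1$ on $(0,1]$, we also have $D_F(\bw_{t+1}\Vert\bw_t)\ge\frac12\|\bw_{t+1}-\bw_t\|_2^2$, so the same left side is at most $\eta^2\|\bg_t\|_2^2/2$. Adding the last two displays and summing over $t$ proves Eq.~\eqref{eq:regret}. The statement about $L$ follows by convexity. For $\bw_1=\one/N$, summing Eq.~\eqref{eq:step} shows that $\nabla F(\bw_{t+1})+\eta\sum_{j\le t}\bg_j$ is a multiple of $\one$, which is the FTRL optimality condition. The last claim uses $D_F(\bx\Vert\one/N)\le R$.
\end{proof}

Since $\bar\mu\ge c$, the tuned regret is at most $G\sqrt{2TR/c}$. The next statement recovers the scale that minimizes this bound \cite[Corollary~3]{Cichocki}.

\begin{corollary}[The optimal scale]
\label{cor:scale}
Put $x_*=(B/A)^{1/(p+b)}$ and $C=A^{b/(p+b)}B^{p/(p+b)}$; neither depends on $\lambda$. Then $R/c\ge C$, with equality exactly at
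\[
 \lambda_*=\frac r{x_*}=\Bigl(\frac{p^2A}{b^2B}\Bigr)^{1/(p+b)}.
\]
If $N\ge3$ and $p=b=1/\ln N$, then $C=2\sinh(1/2)\ln N/\sqrt{1-(\ln N)^{-2}}$. The ratio of $G\sqrt{2TC}$ to the entropic bound $G\sqrt{2T\ln N}$ therefore tends to $\sqrt{2\sinh(1/2)}\approx1.02$.
\end{corollary}
\begin{proof}
We have $A=Cx_*^{-p}$ and $B=Cx_*^b$, so
\begin{equation}
 R=C\,\omega(x_*)\qquad\text{for every }\lambda>0.
 \label{eq:radius}
\end{equation}
Also $x_*<1$, because $B<\ln N<A$. Thus $R\ge Cc$, with equality exactly when $x_*$ is the minimizer $\min\{1,r/\lambda\}$ of $\omega$ on $(0,1]$. For $p=b$ we have $C=\sqrt{AB}=(N^{p/2}-N^{-p/2})/(p\sqrt{1-p^2})$, and $p=1/\ln N$ gives $N^p=e$.
\end{proof}

Cichocki points out that $\lambda_*$ need not be optimal once $c$ is replaced by the true modulus. Equation~\eqref{eq:radius} limits what that replacement can gain.

\begin{proposition}[The optimal scale and the true modulus]
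\label{prop:true}
If $1/N\le x_*\le1/2$, then $(1-x_*)C\le\inf_{\lambda>0}R/\mu^*\le C$. In particular, for $p=b=1/\ln N$ and $N\to\infty$,
\[
 \inf_{\lambda>0}\frac R{\mu^*}\sim2\sinh(1/2)\ln N .
\]
\end{proposition}
\noindent\textit{See Appendix~\ref{app:proofs} for the proof.}

\section{Conclusions}

\paragraph{One function governs the geometry.}
The Hessian of the Euler potential is bounded below by the gradient weight at a geometric mean in $[1/N,1/2]$. The two constants in Cichocki's modulus are two lower estimates of that one value. The radius is a multiple of the gradient weight at $x_*$, and the optimal scale makes $x_*$ its minimizer.

\paragraph{What is proved, and what is not.}
We have reproved the modulus and radius theorem in full, together with its fixed-step consequences. The results of \cite{Cichocki} on losses, inversion, weight floors and the other algorithms are not treated here. Proposition~\ref{prop:true} shows that a better modulus cannot remove the two-percent gap at those exponents, but it is not a lower bound on actual regret. When $n$ is not an even integer, we determine $\mu^*$ only up to the factor $9/8$.

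\appendix
\section{Proofs of the supplementary results}
\label{app:proofs}

\paragraph{Proof of Proposition~\ref{prop:sharp}.}
Theorem~\ref{thm:main} gives $\bar\mu\le\mu^*$. Applying Eq.~\eqref{eq:sc} on short segments shows that $\mu^*\le\sum_iz_i^2h(w_i)$ for all $\bw$ and $\bz$ as in Lemma~\ref{lem:key}. We test this on the balanced directions of \cite[Lemma~23]{BCC}, supported on $k$ coordinates. Let $2\le k\le N$ and $j=\lfloor k/2\rfloor$. Give $\bz$ exactly $j$ entries $1/(2j)$, then $k-j$ entries $-1/(2(k-j))$, and zeros elsewhere. Letting $\bw$ tend to the uniform distribution on the support of $\bz$ yields
\begin{equation}
 \mu^*\le\frac{k^2}{4j(k-j)}\,\omega(1/k).
 \label{eq:test}
\end{equation}
The prefactor is $1$ for even $k$, and $k^2/(k^2-1)\le9/8$ for odd $k$. If $n$ is an integer, take $k=n$.

Otherwise $2<n<N$ and $\omega'(1/n)=0$. Hence
\[
 \frac{\omega(e^y/n)}{\omega(1/n)}=qe^{ay}+(1-q)e^{by}
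\]
for some $q\in(0,1)$ with $qa+(1-q)b=0$. As in Hoeffding's argument \cite{Hoeffding}, convexity in $s$ gives $e^{sy}\le\cosh y+s\sinh y$ for $|s|\le1$. The displayed ratio is therefore at most $\cosh y$. Choose an even $k\in[2,N]$ with $|k-n|\le1$, and set $e^y=n/k$. By Eq.~\eqref{eq:test},
\[
 \frac{\mu^*}{\bar\mu}\le\frac{\omega(1/k)}{\omega(1/n)}
 \le\cosh y=1+\frac{(n-k)^2}{2nk}\le\frac98 .\tag*{$\square$}
\]

\paragraph{Proof of Proposition~\ref{prop:true}.}
The upper bound follows from $\mu^*\ge c$ at $\lambda=\lambda_*$. For the lower bound, choose an even $k\in[2,N]$ with $|k-1/x_*|\le1$, so that $|kx_*-1|\le x_*$. Both exponents of $\omega$ lie in $[-1,1]$. For every $\lambda$, Eqs.~\eqref{eq:test} and~\eqref{eq:radius} therefore give
\[
 \mu^*\le\omega(1/k)\le\max\Bigl\{kx_*,\frac1{kx_*}\Bigr\}\,\omega(x_*)
 \le\frac{\omega(x_*)}{1-x_*}=\frac R{(1-x_*)C}.
\]
For $p=b=1/\ln N$,
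\[
 x_*=N^{-1/2}\Bigl(\frac{1-p}{1+p}\Bigr)^{1/(2p)}\sim\frac1{e\sqrt N}.
\]
This tends to zero and lies in $[1/N,1/2]$ for large $N$. The value of $C$ in Corollary~\ref{cor:scale} completes the proof.\hfill$\square$

\end{document}
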